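# Critical Length Ratios for Iterative Lipschitz Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Version 1 of IterLex, which tries to compute the Lex-Minimizer of a weighted graph by replacing each value with a weighted average of its two steepest neighbors. We ask how unequal the edge lengths can be before this iteration stops converging. The critical ratio of longest to shortest edge is exactly 1 for parallel updates, exactly 2 for updates in a fixed cyclic order, and infinite for updates in random order. With $N$ non-terminal vertices, the parallel threshold is $1+\Theta(N^{-2})$. With laziness $\alpha$, the cyclic threshold is exactly $2/(1-\alpha)$, and the parallel threshold is within 1 of this number.

**Contents**

1. Introduction
2. Properties of the Update
3. Update Schedules and Their Critical Ratios
4. Related Work
5. Convergence of Version 1 (under Parallel Updates)
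6. Convergence of Version 1 (under In-Place Updates)
7. Oscillation of Version 1 (on Trees)
8. Oscillation of Version 1 (on Rings)
9. Future Directions

## 1. Introduction

An *instance* consists of a finite connected undirected graph $G=(V,E,\ell)$ with positive edge lengths, and values $v_0$ on a nonempty set $T$ of *terminals*. An *assignment* is a function $v:V\to\mathbb R$ that agrees with $v_0$ on $T$. We write $N=|V-T|$ and call $\ell_{\max}/\ell_{\min}$ the *ratio* of the instance.

**Lex-Minimizer.** List the slopes $|v(x)-v(y)|/\ell(x,y)$ of all edges in decreasing order. The *Lex-Minimizer* $v^*$ is the unique assignment whose list is lexicographically smallest [KRSS15].

**Two Versions of IterLex.** Shi [Shi15] describes two iterations for weighted graphs. Both replace $v(x)$ by a weighted average of two neighbors. Version 2 chooses the pair with the steepest path through $x$. It is monotone and continuous, and Shi uses these properties to prove convergence. Version 1 (Algorithm 2 there) takes the steepest ascent and the steepest descent from the current value $v(x)$, which needs only one scan of the neighbors. It has neither property, and its convergence is left untreated.

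**The Question.** The two versions coincide at ratio 1. *Up to what ratio does Version 1 remain correct?*

Section 2 sets up the update and Section 3 states the answer. We prove convergence in Sections 5 and 6, and construct oscillating instances in Sections 7 and 8.

## 2. Properties of the Update

### 2.1. Steepest Neighbors.

For any $v:V\to\mathbb R$, let
$$S_v^+(x)=\max_{y\sim x}\frac{v(y)-v(x)}{\ell(x,y)},\qquad S_v^-(x)=\max_{z\sim x}\frac{v(x)-v(z)}{\ell(x,z)}.$$

**Theorem 2.1** ([KRSS15]; see [Shi15, Theorem 2.3]). *The Lex-Minimizer is the unique assignment with $S_v^+(x)=S_v^-(x)$ for all $x\notin T$.*

Fix a *laziness* $\alpha\in[0,1)$. The original algorithm has $\alpha=0$. Throughout,
$$\omega=1-\alpha,\qquad k=\frac{1+\alpha}{1-\alpha}=\frac2\omega-1.$$
When $x$ is understood, $\ell_w$ means $\ell(x,w)$.

**Definition 2.2** (Version 1 update). *To update $x\notin T$, select neighbors $y$ and $z$ attaining $S_v^+(x)$ and $S_v^-(x)$, and replace $v(x)$ by*
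$$\alpha v(x)+\omega\,\frac{\ell_z v(y)+\ell_y v(z)}{\ell_y+\ell_z}.$$

Equivalently, $v(x)$ changes by
$$\Delta=\omega\,\frac{S_v^+(x)-S_v^-(x)}{1/\ell_y+1/\ell_z}.\tag{1}$$

**Remark 2.3.** Updates are convex combinations, so every run is bounded. If a run converges and updates every non-terminal infinitely often, its limit is $v^*$ by (1) and Theorem 2.1.

### 2.2. Tilted Instances.

Our examples are perturbations of a steep slope $g$. Give each edge $e$ an upper end $e^+$, a lower end $e^-$, and an *offset* $s_e\in\mathbb R$. We call $e$ an *up-edge* of $e^-$ and a *down-edge* of $e^+$. Every non-terminal must have edges of both kinds. Suppose that $\bar v:V\to\mathbb R$ satisfies
$$\bar v(e^+)-\bar v(e^-)=(g+s_e)\,\ell(e)\quad\text{for all }e,$$
and take $v_0=\bar v|_T$. On a tree, such a $\bar v$ always exists.

Write $v=\bar v+u$. The *displacement* $u$ vanishes on $T$. The *excess* of $e$ is its slope minus $g$, namely
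$$s_e+\frac{u(e^+)-u(e^-)}{\ell(e)}.$$

**Remark 2.4.** If $g$ exceeds all absolute excesses, a vertex selects an up-edge of largest excess and a down-edge of largest excess. Let these have offsets $s^\pm$, lengths $\ell^\pm$, and displacements $u^\pm$ at their far ends. By (1), the new displacement is $\alpha u(x)$ plus $\omega$ times the *target*
$$\frac{s^+-s^-+u^+/\ell^++u^-/\ell^-}{1/\ell^++1/\ell^-}.\tag{2}$$
This rule does not involve $g$. Hence every bounded run of the rule is a run of Version 1 once $g$ is large.

## 3. Update Schedules and Their Critical Ratios

The *parallel* schedule updates all non-terminals simultaneously, as in Shi's Algorithm 2. An *in-place* schedule updates one at a time. It is *cyclic* if it repeats a fixed permutation, and *random* if the vertices are drawn independently and uniformly.

Version 1 *converges* on an instance if it tends to $v^*$ from every assignment, however ties are broken. It *oscillates* if there is an initial assignment from which it has no limit, however ties are broken. The *critical ratio* is the supremum of the $\rho$ for which it converges on all instances of ratio at most $\rho$.

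### 3.1. Parallel Updates.

Let $\theta=\pi/(N+1)$.

**Theorem 3.1** (The critical ratio is 1). *Use parallel updates with $\alpha=0$.*

*(a) Version 1 converges if the ratio is less than $2-\cos\frac{\pi}{2N+1}$.*

*(b) For $N\ge2$ and $\rho>\sec\theta$, it oscillates on a tree of ratio $\rho$ with $N$ non-terminals.*

*(c) For every $\rho>1$, there is a tree of ratio at most $\rho$ on which it oscillates when all non-terminals start at the minimum terminal value.*

Part (c) uses the initialization from which [Shi15] proves that Version 2 converges.

**Theorem 3.2** (Lazy parallel updates). *Use parallel updates with $0<\alpha<1$.*

*(a) Version 1 converges if the ratio is less than $k^2/(k-1+\cos\theta)$. In particular, it converges if the ratio is at most $k=2/\omega-1$.*

*(b) If $1+1/\rho<\omega(1+\cos\theta)$, it oscillates on a tree of ratio $\rho$ with $N$ non-terminals.*

*(c) For every $\rho>2/\omega$, it oscillates on an instance of ratio at most $\rho$.*

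Thus no fixed laziness makes the algorithm correct on all graphs. Parts (a) and (b) of the two theorems also give the following.

**Corollary 3.3.** *The critical ratio $\rho_N(\alpha)$ for parallel updates with $N\ge 2$ non-terminals satisfies*
$$\rho_N(0)=1+\Theta(N^{-2}),\qquad \lim_{\alpha\downarrow0}\rho_N(\alpha)=\sec\frac{\pi}{N+1}.$$

### 3.2. In-Place Updates.

**Theorem 3.4** (The cyclic critical ratio is $2/\omega$). *Let $0\le\alpha<1$.*

*(a) Suppose that at each non-terminal, the longest incident edge is at most $2/\omega$ times the shortest. Then Version 1 converges under every in-place schedule that updates each non-terminal infinitely often.*

*(b) For every $\rho>2/\omega$, it oscillates under a cyclic schedule on an instance of ratio at most $\rho$.*

For example, part (a) covers the square grid with diagonals and Euclidean lengths.

**Theorem 3.5** (The random critical ratio is infinite). *With $\alpha=0$ and the random schedule, Version 1 converges almost surely on every instance.*

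## 4. Related Work

### 4.1. Usage of Steepest-Neighbor Schemes.

The operators $S^\pm$ are also known as eikonal operators. Iterative schemes built on them are used to inpaint optical flow, with edge lengths determined by an image [ORBH18, ROB+20].

### 4.2. Related Results.

Version 2 is the exact local solve that appears in Oberman's scheme [Obe05]. Bačák et al. [BHNS19] prove convergence of a fixed-step iteration on weighted graphs by showing that it is nonexpansive. Amir, Nazarov and Peres [ANP25] prove sharp polynomial rates for in-place updates with uniform lengths. These results do not cover Version 1 with unequal lengths, because its step size in (1) depends discontinuously on $v$. We know of no earlier threshold for it.

There are two analogies. Version 1 is a Newton step for $S^+_v(x)=S^-_v(x)$ in the variable $v(x)$, and a global Newton method for stochastic games is known to cycle [vdW78]. Also, a step computed from two edges of length $\rho$ acts on edges of length 1 like over-relaxation with factor $\omega\rho$. The classical limit for linear over-relaxation is 2 [You71].

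We borrow two tools from [ANP25]: tracking slopes along steepest-ascent paths, and a geometrically weighted sum of sorted slopes. The level-set comparison in Section 5 follows the idea of Talenti's symmetrization [Tal76].

## 5. Convergence of Version 1 (under Parallel Updates)

Scale the lengths to lie in $[1,\rho]$, where $\rho$ is the larger of the ratio and $k$. Put $\varepsilon=1-k/\rho\in[0,1)$. For a parallel run $(v_t)$, define
$$U=\limsup_t v_t,\quad D=\liminf_t v_t,\quad d=U-D,\quad a=S^+_U,\quad b=S^-_D.$$
By Remark 2.3, it suffices to show $d=0$.

### 5.1. Upper and Lower Limits.

**Lemma 5.1.** *For $x\notin T$ and $w\sim x$,*
$$\frac{U(x)-U(w)}{\ell_w}\le a(x)+d(x)\Big(\frac1{\ell_w}-\frac k\rho\Big)_+,\qquad 
\frac{D(w)-D(x)}{\ell_w}\le b(x)+d(x)\Big(\frac1{\ell_w}-\frac k\rho\Big)_+.$$
*Moreover, $a(x),b(x)\ge0$. If $\alpha>0$ and $a(x)=0$, then $U(w)=U(x)$ for all $w\sim x$; likewise for $b$ and $D$.*

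*Proof.* By symmetry, consider $U$. Choose times along which $v_{t+1}(x)\to U(x)$, the selected neighbors $y,z$ are fixed, and $v_t$ tends to some $v$. Then $D\le v\le U$, and (1) holds for $v$ with $\Delta=U(x)-v(x)\in[0,d(x)]$. We have
$$S_v^+(x)\le a(x)+\frac\Delta{\ell_y},\qquad S_v^-(x)\ge\frac{U(x)-U(w)-\Delta}{\ell_w}.$$
Substituting in (1),
$$\frac{U(x)-U(w)}{\ell_w}-a(x)\le\Delta\Big(\frac1{\ell_w}-\frac{1/\omega-1}{\ell_y}-\frac{1/\omega}{\ell_z}\Big)\le\Delta\Big(\frac1{\ell_w}-\frac k\rho\Big).$$

Next, $U(x)$ is a convex combination of $v(x),v(y),v(z)$ with positive weights on the last two. This forces $a(x)\ge0$. If $\alpha>0$ and $a(x)=0$, all three values must equal $U(x)$. Then $S_v^\pm(x)=0$, so $U(x)=v(w)\le U(w)\le U(x)$ for every $w\sim x$. □

**Lemma 5.2.** *Let $x\notin T$, and let $y$ attain $a(x)$.*

*(i) If $y\notin T$, then $a(y)\ge a(x)-\varepsilon d(y)$.*

*(ii) If $d(y)\le d(x)$, then $b(x)\ge a(x)+(d(x)-d(y))/k-\varepsilon d(x)$.*

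*The same holds with $a$ and $b$ exchanged.*

*Proof.* Part (i) is Lemma 5.1 at $y$ with $w=x$. For (ii), put $h=d(x)-d(y)\ge0$. The second inequality of Lemma 5.1 gives
$$b(x)-a(x)\ge h/\ell_y-d(x)(1/\ell_y-k/\rho)_+.$$
If $1/\ell_y\ge k/\rho$, the right side is $(1-\varepsilon)d(x)-d(y)/\ell_y\ge h-\varepsilon d(x)$. Otherwise it is at least $h/\rho=(1-\varepsilon)h/k$. Both bounds are at least $h/k-\varepsilon d(x)$. □

### 5.2. Proof of Convergence.

Suppose $d\ne0$. Order the non-terminals so that their $d$-values are $d_1\ge\dots\ge d_N$, and let $A_j$ be the set of the first $j$. Put $d_j=0$ for $j>N$, and define
$$M_j=d_1+\dots+d_j,\qquad h_j=d_j-d_{j+1},\qquad M_0=h_0=0.$$

*Proof of Theorem 3.1(a).* Here $k=1$. Fix $1\le j\le N$. Let $\Lambda$ be the largest of the numbers
$$\frac{U(x)-U(w)}{\ell(x,w)},\qquad\frac{D(w)-D(x)}{\ell(x,w)}\qquad(x\in A_j,\ w\notin A_j,\ w\sim x).$$
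The two numerators sum to $d(x)-d(w)$, so $\Lambda\ge h_j/(2\rho)$. By symmetry, assume that $\Lambda$ is of the first kind, attained at $x$.

From $x$, follow steepest ascent of $U$ as long as $a>0$ and the next vertex lies in $A_j$. The path is simple. By Lemmas 5.1 and 5.2(i), its last vertex $x'$ has $a(x')\ge\Lambda-\varepsilon M_j$. If $a(x')=0$, then $\Lambda\le\varepsilon M_j$. Otherwise the next vertex $y$ is outside $A_j$, and
$$\Lambda\ge\frac{D(y)-D(x')}{\ell(x',y)}\ge a(x')+\frac{h_j}{\rho}\ge\Lambda-\varepsilon M_j+\frac{h_j}\rho.$$
In either case $h_j\le2\rho\varepsilon M_j=2(\rho-1)M_j$, that is,
$$M_{j-1}+M_{j+1}\ge2(2-\rho)M_j.$$

Let $f_j=\sin\frac{j\pi}{2N+1}$. Like $M$, this sequence vanishes at $0$ and takes equal values at $N$ and $N+1$. At an index $1\le j\le N$ maximizing $M_j/f_j$, we therefore have $M_{j-1}+M_{j+1}\le2M_j\cos\frac{\pi}{2N+1}$. This contradicts the hypothesis on the ratio. □

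*Proof of Theorem 3.2(a).* The hypothesis says that $\tau:=2k\varepsilon<2-2\cos\theta$. In particular, $\tau<2$.

For each $x\notin T$, choose a neighbor $y(x)$ attaining $a(x)$. If $a(x)=0$, Lemma 5.1 allows us to choose one that is fewer edges away from $T$. The map $y$ then has no cycles, so iterating it leads to $T$. Choose $z(x)$ attaining $b(x)$ in the same way.

Fix $1\le j\le N$. Among the $x\in A_j$ with $y(x)\notin A_j$, take one maximizing $a(x)$. Iterate $z$ from $x$ up to the first $x'$ with $z(x')\notin A_j$. Then iterate $y$ from $x'$ up to the first $x''$ with $y(x'')\notin A_j$.

Apply Lemma 5.2(ii) at $x$ and $x'$, and Lemma 5.2(i) along the two simple paths. Each vertex of $A_j$ contributes at most two error terms. Adding the inequalities and using $a(x'')\le a(x)$, we obtain
$$d(x)-d(y(x))+d(x')-d(z(x'))\le\tau M_j.\tag{3}$$
In particular $2h_j\le\tau M_j$, which also holds for $j=0$ and $j=N+1$. We claim that
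$$h_{j-1}+2h_j+h_{j+1}\le\tau M_j\qquad(1\le j\le N).\tag{4}$$

If $h_j=0$, the left side is at most $\tau(M_{j-1}+M_{j+1})/2\le\tau M_j$. So suppose $h_j>0$. Since $U(y(x))\ge U(x)$ and $D(z(x'))\le D(x)$, the equality $y(x)=z(x')$ would give $d(y(x))\ge d(x)$. That is impossible, so these vertices are distinct, and
$$d(y(x))+d(z(x'))\le d_{j+1}+d_{j+2}.$$
If $x\ne x'$, then $d(x)+d(x')\ge d_{j-1}+d_j$, and (3) gives (4). If $x=x'$, both paths are trivial, so (3) holds with $d(x)$ in place of $M_j$. Hence $(2-\tau)d_j\le d_{j+1}+d_{j+2}$, or $2h_j+h_{j+1}\le\tau d_j$. Adding $h_{j-1}\le\tau M_{j-1}$ gives (4).

With $M_{-1}=-M_1$, inequality (4) reads
$$M_{j-2}+M_{j+2}\ge(2-\tau)M_j.$$
Let $f_j=\sin(j\theta/2)$. Then $f_{-1}=-f_1$, $f_0=0$ and $f_{N+2}=f_N$, exactly as for $M$. Maximize $M_j/f_j$ over $1\le j\le N$ with $j\equiv N\pmod 2$. At the maximum, $M_{j-2}+M_{j+2}\le2M_j\cos\theta$, which contradicts $\tau<2-2\cos\theta$. □

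## 6. Convergence of Version 1 (under In-Place Updates)

### 6.1. Arbitrary Orders.

At the critical ratio, one update can pass the slope of a long edge to many short edges. We therefore use a potential that counts longer edges more often.

*Proof of Theorem 3.4(a).* Number the edges in order of nondecreasing length. List the absolute slope of the $i$th edge $2^i$ times, and sort the list as $\sigma_1\ge\dots\ge\sigma_R$. Let $\Psi=\sum_j\eta^j\sigma_j$, where $\eta\in(0,1)$ is chosen below.

Consider an update at $x$ with $\Delta>0$; the case $\Delta<0$ is symmetric. Put $P=S_v^+(x)$, which is positive, and $H=(1/\ell_y+1/\ell_z)/\omega$. By (1), $S_v^-(x)=P-H\Delta$. The new absolute slope of an edge $xw$ is therefore at most
$$P-\Delta\min\{1/\ell_w,\ H-1/\ell_w\}.$$
The hypothesis gives $H\ge1/\ell_w$, and equality forces $\ell_y=2\ell_w/\omega>\ell_w$. So all new slopes at $x$ are at most $P$. There is also a constant $c>0$, depending only on $G$ and $\alpha$, such that the new slope is at most $P-c\Delta$ whenever $\ell_w\ge\ell_y$.

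Let $m$ be the multiplicity of $xy$. Let $B$ be the multiset of entries above $P-c\Delta$ that come from edges not incident to $x$, and put $p=|B|+m$. The old list contains $B$ and $m$ further copies of $P$. In the new list, the entries above $P-c\Delta$ consist of $B$ and at most $m-1$ others, each at most $P$. Hence none of $\sigma_1,\dots,\sigma_p$ increases, and their sum decreases by at least $c\Delta$.

No $\sigma_j$ changes by more than $\Delta/\ell_{\min}$. For $\eta$ small in terms of $c\,\ell_{\min}$, the change in $\Psi$ is thus at most
$$-\eta^pc\Delta+\frac{\eta^{p+1}\Delta}{(1-\eta)\ell_{\min}}\le-\tfrac12\eta^Rc\Delta.$$
Since $\Psi\ge0$, the sum of $|\Delta|$ over the run is finite. The run converges, and Remark 2.3 identifies the limit. □

### 6.2. Random Orders.

*Proof of Theorem 3.5.* We show that a suitable finite sequence of updates brings the run close to $v^*$, and that the run then stays close.

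*Repeated updates solve the local equation.* With the neighbors of $x$ fixed, $S_v^+(x)-S_v^-(x)$ is strictly decreasing in $v(x)$ and has a unique root. Consider repeated updates of $x$, treating every other vertex as a terminal. Both forms of Lemma 5.2(ii) apply, and their sum gives $(1-\varepsilon)d(x)\le0$. So every such run converges.

An update has at most $\deg(x)^2$ possible results. A value other than the root cannot recur, since repeating the same selections would give a nonconstant periodic run. Thus $\deg(x)^2+1$ consecutive updates set $v(x)$ to the root. Call this an *exact solve*.

*Sweeps of exact solves converge uniformly.* This is the monotonicity argument of [Shi15]. The root is nondecreasing in the neighbors' values. Let $[m,M]$ contain all initial values. Sweeps started with all non-terminals at $m$ increase, and those started at $M$ decrease. Both limits satisfy $S^+=S^-$ off $T$, so both equal $v^*$. Every other start in $[m,M]$ lies between these two. Hence for each $\delta>0$, one finite sequence of updates takes every assignment with values in $[m,M]$ to within $\delta$ of $v^*$.

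*Small errors cannot grow.* If $\|v-v^*\|_\infty$ is small enough, neighbors that are steepest for $v$ are also steepest for $v^*$. By (1), their weighted average under $v^*$ is $v^*(x)$. The new error at $x$ is then a convex combination of old errors.

Almost surely, the random schedule contains every finite sequence of non-terminals as a consecutive block. The theorem follows. □

## 7. Oscillation of Version 1 (on Trees)

### 7.1. Period Two.

Take a path $x_0,\dots,x_{N+1}$ with terminal ends. Its edges have length 1 and offset 0, and $x_{i+1}$ is above $x_i$. Fix $r\in(0,1)$ and numbers $\phi_1,\dots,\phi_N\in(0,1]$, with $\phi_0=\phi_{N+1}=0$, such that for $1\le i\le N$,
$$\phi_{i-1}+\phi_{i+1}>\big(k(1+r)+r-1\big)\phi_i,\qquad|\phi_{i+1}-\phi_{i-1}|<2\phi_i.\tag{5}$$
Give each non-terminal $x_i$ an up-edge and a down-edge of length $1/r$, leading to new terminals, with offsets
$$s_i^+=\phi_{i-1}-k(1+r)\phi_i,\qquad s_i^-=\phi_{i+1}-k(1+r)\phi_i.$$
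Write $u_i=u(x_i)$, and use the rule of Remark 2.4.

**Lemma 7.1.** *If $u_i\le-\phi_i$ and $u_{i\pm1}\ge\phi_{i\pm1}$, then $x_i$ selects $x_{i+1}$ and its new lower terminal. Its target is*
$$k\phi_i+\frac{u_{i+1}-\phi_{i+1}}{1+r}.$$
*The mirror statement holds with $u$ negated and up and down exchanged.*

*Proof.* The two selections are strictly best exactly when
$$u_{i+1}-(1-r)u_i>s_i^+\quad\text{and}\quad u_{i-1}-(1-r)u_i>-s_i^-.$$
The first follows from the second inequality of (5), since $k\ge1$. The second follows from the first inequality of (5). By (2), the target is $(u_{i+1}-s_i^-)/(1+r)$. □

*Proof of Theorems 3.1(b) and 3.2(b).* Take $r=1/\rho$ and $\phi_i=\sin i\theta$. The first inequality of (5) is equivalent to $1+r<\omega(1+\cos\theta)$. The second holds because $\phi_{i-1}+\phi_{i+1}<2\phi_i$. Since $\omega k-\alpha=1$, Lemma 7.1 shows that $u_i(t)=(-1)^{i+t}\phi_i$ is a run without ties. □

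**Example 7.2.** Take a path with unit lengths, two non-terminals $x_1,x_2$, and end values $0$ and $30$. By edges of length 3, join $x_1$ to terminals with values $-17$ and $28$, and $x_2$ to terminals with values $2$ and $47$. With $\alpha=0$, parallel Version 1 alternates between $(7,23)$ and $(13,17)$.

### 7.2. Starting from a Constant.

*Proof of Theorem 3.1(c).* We may assume $\rho<2$. Put $r'=1/\rho>1/2$ and fix $r\in(r',1)$. Take $\phi_i=\sin i\theta$ for $i\ge2$, and $\phi_1=\phi_2/2$. For large $N$, (5) holds with $k=1$.

Make two changes to the tree. Delete the new lower terminal of $x_1$. Give each of $x_2,\dots,x_N$ an *extra* down-edge, of length $\rho$ and offset $-4$, to another new terminal. Normalize $\bar v(x_i)=ig$. For large $g$, the minimum terminal value is $\bar v(x_0)=0$. Start all non-terminals at value $0$ at time $0$.

Call $x_i$ *low* if $u_i=-\phi_i$, and *high* if $\phi_i\le u_i\le\phi_i+5$. The two ends of the path are both low and high. An extra edge is never selected when $u_i\ge-1$, because $s_i^-\ge-2$. So by Lemma 7.1, a low vertex with high path neighbors becomes high, and a high vertex with low path neighbors becomes low. This includes $x_1$, whose target when low is now $u_2/2$.

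Let $\kappa=1/(1+r)$. For $t<j\le N$, set $f_j(t)=(j-t)\kappa^t$, except that $f_N(t)=(N-t)\kappa^{t-1}/2$ for $t\ge1$. We prove the following by induction on $t$, with $O(1)$ independent of $g$:

- If $j>t$, then $u_j=-gf_j(t)+O(1)$.
- If $j\le t$, then $x_j$ is high when $t-j$ is even and low when it is odd, except that $x_1$ is low at time 1.

*Case $j>t$.* Divide the gradients $(v(w)-v(x_j))/\ell(x_j,w)$ by $g$. Up to $O(1/g)$, they are as follows, where $f_i$ means $0$ for $i\le t$ or $i=N+1$.

| Neighbor $w$ | Gradient divided by $g$ |
|---|---|
| $x_{j+1}$ | $1+f_j-f_{j+1}$ |
| upper terminal | $1+rf_j$ |
| $x_{j-1}$ | $-1+f_j-f_{j-1}$ |
| lower terminal | $-1+rf_j$ |
| extra terminal | $-1+r'f_j$ |

For $t<i<N$, we have $f_i/2<f_{i+1}\le f_i+\kappa^t\le2f_i$. So the largest gradient belongs to the upper terminal if $j<N$, and to $x_{N+1}$ if $j=N$.

If $j\ge t+2$, the smallest belongs to $x_{j-1}$, because $f_j-f_{j-1}\le f_j/2<r'f_j$. The only possible tie is with $x_{j+1}$ at $t=0$. It does not matter, since the two neighbors then have equal values and lengths. Formula (2) gives $u_j=-gf_j(t+1)+O(1)$.

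If $j=t+1\ge2$, the smallest belongs to the extra terminal. The target is $(s_j^++4)/(r+r')$, or $4/(1+r')$ if $j=N$. It lies in $[1,5]$, so $x_j$ becomes high.

If $j=1$ and $t=0$, the same harmless tie occurs between $x_0$ and $x_2$. The new displacement is $s_1^+/(1+r)=-\phi_1$.

*Case $j=t<N$.* Since $0<f_{j+1}(t)<1$, the neighbor $x_{j+1}$ is not selected when $g$ is large. Since $x_{j-1}$ is low, $x_j$ selects it and the upper terminal, as in Lemma 7.1. Thus $x_j$ becomes low.

*Remaining cases.* Both path neighbors of $x_j$ are in the opposite state, so $x_j$ changes state.

This completes the induction. From time $N$ on, every non-terminal alternates between high and low. □

## 8. Oscillation of Version 1 (on Rings)

We prove Theorems 3.4(b) and 3.2(c) together. Beyond ratio $2/\omega$, a jump at one vertex can trigger a larger jump at the next. We use this gain to send a pulse around a ring. The ring is long enough that each part recovers before the pulse returns.

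### 8.1. Construction.

Let $\chi=1$ for the cyclic schedule, and $\chi=\alpha>0$ for the parallel schedule. Put
$$r=\frac1\rho<\frac12,\qquad\gamma=\frac{\omega\rho}2>1,\qquad\mu=\max\Big\{\alpha+\frac\omega{1+r},\ 1-\frac\chi2\Big\}.$$
As $\rho\downarrow2/\omega$, we have $\gamma\to1$, while $\mu$ stays bounded away from 1. After decreasing $\rho$, we can therefore fix $\lambda>1$ with
$$\lambda\mu<1/\gamma.\tag{6}$$
Set
$$q=\frac2\omega,\qquad\beta=\frac{1+\alpha q}\gamma,\qquad K=\frac{(1+r)q}\omega.$$
The inequality $\gamma>1$ is equivalent to $\beta<(1-r)q$. Define the *pulse heights*
$$J_0=1,\qquad J_i=\frac{\omega(1-1/\gamma)}2\sqrt{1+(\gamma-1)(i-1)}\quad(i\ge1).$$
For $i\ge1$, this sequence is increasing, strictly concave and unbounded, and $J_{i+1}<\gamma J_i$. Also $\lambda J_2<1$, because $J_1<1/2$ and $\lambda\gamma<1/\mu\le2$. Fix $n\ge3$ with
$$(1-1/\gamma)J_n>K+2q+2,\tag{7}$$
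and put $s_i=-1-i/n$.

A *module* is a path of non-terminals $x_0,\dots,x_n$. Arrange an even number $B$ of modules in a ring, joining each $x_n$ to the next module's $x_0$ by a *link*. All ring edges have length 1. Every other edge leads to its own terminal and is *short* (length 1) or *long* (length $\rho$). The table lists all edges, with offsets in parentheses.

| Vertex | Up-edges | Down-edges |
|---|---|---|
| $x_0$ | long $(0)$ | short $(0)$; long $(-\beta)$; to $x_1$ $(-1/\gamma)$; link $(K-J_n)$ |
| $x_1$ | short $(0)$; to $x_0$ $(-1/\gamma)$; to $x_2$ $(s_2)$ | short $(0)$ |
| $x_i$, $2\le i\le n$ | long $(s_i)$; to $x_{i+1}$ $(s_{i+1})$ if $i<n$ | to $x_{i-1}$ $(s_i)$; long $(s_i-J_i/\gamma)$; link $(K-J_n)$ if $i=n$ |

In every second module, up and down are exchanged, and displacements are measured with the opposite sign. This is why a link is listed as a down-edge at both ends. Its excess is $K-J_n$ plus the displacements of its two ends, each measured in its own module's convention.

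Consecutive modules, each taken with its incoming link, prescribe opposite changes of $\bar v$. Since $B$ is even, $\bar v$ exists for every $g$.

The cyclic schedule goes around the ring, starting at the first module's $x_0$. Initially $u=0$, except that the last module's $x_n$ has displacement $J_n$. We regard that vertex as having just fired.

We label the updates by their timing. After an $x_n$ fires, the next update of the following $x_0$ is a *loading*, and the update of $x_0$ after that is a *firing*. After $x_{i-1}$ fires, the next update of $x_i$ is a *firing*. All other updates are *relaxations*.

### 8.2. Proof of Oscillation.

Write $u_i=u(x_i)$ within a module. Choose $\delta>0$ small in terms of the constants above, and then choose $B$ large. We prove the following by induction on time, for the rule of Remark 2.4.

1. Always $0\le u_i\le\lambda J_i$, except that $u_0=-q+O(\delta)$ between its loading and its firing.
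2. A firing of $x_i$ gives $u_i=J_i+O(\delta)$. For $i\ge2$, it gives $J_i\le u_i\le(1+\delta)J_i$.
3. Just before a module is loaded, $u_i\le\delta J_i$ for all $i$. For $i\ge1$, this remains true until $x_i$ fires.

The explicit bound in statement 2 prevents errors from accumulating around the ring. The implied constants are therefore independent of time and of $B$. Statement 1 gives $|u_0|\le2q$.

**Relaxation of $x_i$ for $i\ge2$.** We first show that the long down-edge is not selected. It loses to the edge to $x_{i-1}$ provided that
$$u_{i-1}-(1-r)u_i<J_i/\gamma.\tag{8}$$
Either $x_{i-1}$ still has its initial displacement $0$, and (8) is clear, or its last update was a relaxation. For $i=2$, that relaxation gave $u_1\le\alpha\lambda J_1$, as shown below, and (8) follows from (6).

For $i\ge3$, let $u_i'$ be the displacement of $x_i$ read during that relaxation, and put $H=\lambda J_i$. The targets listed in the next paragraph give, inductively,
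$$u_{i-1}\le\alpha H+\omega\max\Big\{\frac H{1+r},\ \frac{H+u_i'}2\Big\}.$$
Also $u_i\ge\chi u_i'$. Indeed, under the cyclic schedule $x_i$ has not moved since, and under the parallel schedule it has moved once, toward a nonnegative target. Since $0\le u_i'\le H$, we get $u_{i-1}-u_i/2\le\mu H$. Now (6) and $r<1/2$ give (8).

Three selections remain, and (2) gives their targets.

- The long up-edge and $x_{i-1}$ give the target $u_{i-1}/(1+r)$.
- The neighbors $x_{i+1}$ and $x_{i-1}$ give $(u_{i-1}+u_{i+1}-1/n)/2$. This is nonnegative, since selecting $x_{i+1}$ requires $u_{i+1}-1/n\ge(1-r)u_i$.
- For $i=n$, the long up-edge and the link give $(s_n-K+J_n-\tilde u_0)/(1+r)$, where $\tilde u_0$ belongs to the next module. This is positive by (7). It is at most $u_{n-1}/(1+r)$ whenever the link is selected.

So $u_i$ stays nonnegative. Since $(J_i)_{i\ge1}$ is increasing and strictly concave, there is a constant $\kappa<1$ such that
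$$\frac{u_i^{\rm new}}{J_i}\le\kappa\max\Big\{\frac{u_j}{J_j}:|j-i|\le1,\ j\le n\Big\}.\tag{9}$$
For $i=n$, we have the further bound
$$u_n^{\rm new}\le\mu\lambda J_n<J_n/\gamma.\tag{10}$$

**Updates of $x_0$.** The edge to $x_1$ always loses to the short down-edge, whose excess is $u_0$. Except during loading, the link also loses to it, by (7) and (10) for the preceding module.

In a relaxation, $u_0\ge0$, so the short down-edge wins. The target is $0$, and $u_0$ becomes $\alpha u_0$.

In a loading, the link has excess $K+O(\delta)$ and wins. The target is $-K/(1+r)+O(\delta)$, so $u_0$ becomes $-q+O(\delta)$.

In the firing that follows, the long down-edge wins, since $-\beta-rq>-q$. The target is $\beta/(2r)$, so $u_0$ becomes $-\alpha q+\gamma\beta+O(\delta)=1+O(\delta)$.

**Updates of $x_1$.** The edge to $x_2$ always loses to the short up-edge, since $s_2+\lambda J_2<0$.

In a relaxation, $u_0\le\alpha\lambda<1/\gamma$, so the short up-edge wins and $u_1$ becomes $\alpha u_1$.

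In a firing, $u_0=1+O(\delta)>1/\gamma$, so $x_0$ is selected. The target is $(u_0-1/\gamma)/2$, and $u_1$ becomes $J_1+O(\delta)$.

**Firing of $x_i$ for $i\ge2$.** Here $u_{i-1}=J_{i-1}+O(\delta)$, while $u_i$ and, if $i<n$, $u_{i+1}$ are $O(\delta)$. The long up-edge wins because $s_i>s_{i+1}$. The long down-edge beats the edge to $x_{i-1}$ because $J_i/\gamma<J_{i-1}$. For $i=n$, it also beats the link, by (7). The target is $J_i/(2r\gamma)=J_i/\omega$, so $u_i$ becomes
$$\alpha u_i+J_i\in[J_i,(1+\delta)J_i].$$
This proves statements 1 and 2.

**Recovery.** Each module's $x_0$ needs two successive updates to load and fire. So between the firing of a module's $x_n$ and that module's next loading, there are at least $B-2$ full rounds in which it only relaxes. Each such round multiplies $\max_i u_i/J_i$ by at most $\max\{\alpha,\kappa\}<1$. For large $B$, this maximum is at most $\delta$ at the next loading.

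After the loading, a relaxation of an unfired $x_i$ with $i\ge2$ involves only unfired vertices in (9). It therefore preserves $u_i\le\delta J_i$, as does a relaxation of $x_1$. This proves statement 3.

The displacements are bounded independently of $g$ and of tie-breaking. By Remark 2.4, these are the runs of Version 1 once $g$ is large. Each $x_n$ infinitely often has displacement at least $J_n$, and infinitely often at most $\delta J_n$. Hence no such run converges. □

## 9. Future Directions

### 9.1. Parallel Thresholds.

We have shown that $N^2(\rho_N(0)-1)$ lies asymptotically between $\pi^2/8$ and $\pi^2/2$, but have not determined its limit. The gap arises because, without laziness, steepest ascent of $U$ can stop before it reaches a terminal. For $\alpha>0$ and unrestricted $N$, the exact critical ratio in $[2/\omega-1,\,2/\omega]$ is also open.

### 9.2. Smaller Rings.

The rings of Section 8 are large and start from a nonconstant assignment. It would be useful to know how quickly the cyclic threshold approaches 2 as $N$ grows, and whether it is still 2 when all non-terminals must start at the same value.
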